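# Limits of Phase Robustness Analysis for Structured Perturbations: A Four-Block Threshold and Inapproximability

Claude

*Autonomous unpublished manuscript*

**Abstract.** The structured phase index $\psi$ is the phase counterpart of the structured singular value. The number $\pi-\psi$ is the least phase of a block diagonal perturbation that makes a feedback loop singular. In computations, $\psi$ is replaced by an upper bound $\overline\psi$ obtained from multipliers and linear matrix inequalities (LMIs).

We determine the block structures for which this bound is reliable. Consider $s$ repeated scalar blocks of size at least two, and $b$ full blocks. Suppose $2s+b\le 3$ and $\psi<\alpha\le\pi/2$ on a neighbourhood of a matrix. Then two LMIs certify this, and $\overline\psi$ is at most a structure-dependent multiple of $\alpha$. For every other structure and every $\epsilon>0$, there is a matrix with $\overline\psi=\pi$ and with $\psi<\epsilon$ on a neighbourhood. Thus the bound can miss essentially the whole phase margin, even with four scalar loops. We also prove that, for real matrices and diagonal perturbations with the number of loops part of the input, it is NP-hard to distinguish $\psi<\epsilon$ from $\psi=\pi$. These are worst-case results, and the scalar-loop examples are ill-conditioned.

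## I. Introduction

Let a stable linear time-invariant (LTI) plant $G$ be in negative feedback with a stable block diagonal perturbation $\Delta$. Suppose that the phase of $\Delta$ is bounded and its gain is not. This paper asks whether the largest admissible phase bound can be estimated efficiently.

For gain bounds, the theory is built on the structured singular value $\mu$ and its scaling upper bound $\overline\mu$ [1]. With $s$ repeated scalar blocks and $b$ full blocks, the two agree if $2s+b\le3$, and may differ otherwise [2]. Treil [3] showed that $\overline\mu/\mu$ is unbounded as the number of blocks grows. For $n$ scalar loops, however, the ratio is at most a constant times $n$ [4]. Computing $\mu$ is NP-hard [5], but $\overline\mu$ always retains information about it in this setting.

Phase information was added to $\mu$-analysis in [6]. Matrix phases based on the numerical range were developed in [7], and led to the small phase theorem of [8]. For unstructured perturbations, converse multiplier results appear in [9], and real perturbations are studied in [10]. Diagonal scalings of phases underlie the essential phases of [11] and the decentralized stability conditions of [12].

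Woolcock and Schmid [13] introduced the structured phase index $\psi\in[0,\pi]$, together with a multiplier bound $\overline\psi$ and a stability criterion based on it. They left the accuracy of the bound open, and there are reasons to expect it to be good. In their two-loop example it matches a lower bound to within $0.1\%$. There is also a rigidity theorem at zero phase, due to Al Ahmadieh and Vinzant [14]: if $\det(A+\operatorname{diag}(z))$ is an irreducible real stable polynomial, then $A$ is diagonally similar to a Hermitian matrix.

We show that this expectation is correct only for the smallest structures.

1. If $2s+b\le3$, two LMIs decide exactly whether $\psi<\alpha$ holds on a neighbourhood of a given matrix, for any $\alpha\le\pi/2$. In that case $\overline\psi$ is at most a structure-dependent multiple of $\alpha$ (Theorem 1).
2. If $2s+b\ge4$, there are matrices near which $\psi$ is arbitrarily small, and for which $\overline\psi=\pi$ (Theorem 2). In particular, a four-loop plant can tolerate every diagonal perturbation with phase up to $179^\circ$, while the phase criterion of [13] accepts no perturbation at all.
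3. For real matrices with scalar loops, it is NP-hard to distinguish $\psi<\epsilon$ from $\psi=\pi$ (Theorem 3). Unless $\mathrm P=\mathrm{NP}$, every polynomial-time upper bound therefore fails in the same way on some large matrices.

Theorem 1 builds on the exactness theorem of [1], [2]. The known counterexamples for $\mu$ can be transferred by a Cayley transform, and show that some gap exists when $2s+b\ge4$. Theorem 2 shows that the gap takes its largest possible value in a fixed dimension.

The closest precedents for Theorem 3 are Fu's inapproximability theorem for real $\mu$ [15] and Coxson's theorem that recognizing matrices with positive principal minors is co-NP-complete [16]. Theorem 3 shows that finding whether a negative principal minor exists remains hard under a very strong promise: if there is none, the matrix tolerates all diagonal perturbations of phase up to $\pi-\epsilon$.

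Section II formulates the problems and Section III collects known facts. Section IV characterizes the index by test vectors and constructs the basic counterexamples. Section V proves the main results, and Section VI gives a dynamic four-loop example. The Appendix contains a combinatorial lemma.

*Notation:* We write $j=\sqrt{-1}$ and $\angle z\in(-\pi,\pi]$. For a square matrix, $\operatorname{Re}A=(A+A^*)/2$ and $\operatorname{Im}A=(A-A^*)/2j$. Matrix inequalities are in the semidefinite order, and $\|\cdot\|$ is the Euclidean or induced norm. The space $\mathcal{RH}_\infty^{n\times n}$ consists of the stable, proper, real-rational $n\times n$ transfer matrices.

## II. Problem Formulation

A *structure* $\chi$ consists of integers $n_1,\dots,n_s\ge2$ and $m_1,\dots,m_b\ge1$ with sum $n$. It defines the sets

$$\mathbf B_\chi=\{\operatorname{blkdiag}(z_1I_{n_1},\dots,z_sI_{n_s},B_1,\dots,B_b)\},$$
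$$\mathbf D_\chi=\{\operatorname{blkdiag}(D_1,\dots,D_s,d_1I_{m_1},\dots,d_bI_{m_b})\},$$

where all entries are complex. The first $s$ blocks are *repeated* and the others are *full*. A $1\times1$ block is counted as full. If all blocks are $1\times1$, we call $\chi$ *diagonal*.

Let $W(A)=\{x^*Ax:\|x\|=1\}$ be the numerical range. The *phase index* is

$$\phi(A)=\sup\{|\angle z|:0\ne z\in W(A)\},\qquad \phi(0)=0.$$

**Definition 1 ([13]).** The *structured phase index* is

$$\psi_\chi(A)=\pi-\inf\{\phi(B):B\in\mathbf B_\chi,\ \det(I+AB)=0\},$$

with $\psi_\chi(A)=0$ if there is no such $B$. The *multiplier bound* $\overline\psi_\chi(A)$ is the infimum of all $\alpha\in[0,\pi)$ for which some invertible $D\in\mathbf D_\chi$ satisfies

$$\phi(D)\le\max(0,\alpha-\pi/2),\qquad \phi(AD)+\phi(D)<\alpha. \tag{1}$$

If there is no such $\alpha$, then $\overline\psi_\chi(A)=\pi$.

Let $\mathbf\Delta_\chi$ be the set of $\Delta\in\mathcal{RH}_\infty^{n\times n}$ with values in $\mathbf B_\chi$. The phase criterion of [13] accepts $\Delta\in\mathbf\Delta_\chi$ if

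$$\phi(\Delta(j\omega))<\pi-\overline\psi_\chi(G(j\omega))\quad\text{for all }\omega\in[0,\infty]. \tag{2}$$

Degenerate matrices must be set aside when comparing the two indices. For two scalar loops, $\left[\begin{smallmatrix}0&1\\0&0\end{smallmatrix}\right]$ has $\psi_\chi=0$ and $\overline\psi_\chi=\pi$, but arbitrarily close matrices have $\psi_\chi=\pi$. We therefore consider only margins that survive small changes of the plant.

**Definition 2.** For $\alpha\in(0,\pi/2]$, let $\mathcal S_\chi(\alpha)$ be the interior of $\{A\in\mathbb C^{n\times n}:\psi_\chi(A)<\alpha\}$.

**Problem 1.** For which structures does $A\in\mathcal S_\chi(\alpha)$, with $\alpha$ small, imply a nontrivial bound on $\overline\psi_\chi(A)$?

**Problem 2.** Is there any polynomial-time upper bound on $\psi_\chi$ that is nontrivial whenever $\psi_\chi$ is small?

## III. Mathematical Preliminaries

We use three known facts.

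**(F1)** If $\phi(B)\le\beta$ with $\beta\in[\pi/2,\pi)$, then $\operatorname{Re}(e^{-j\theta}B)\ge0$ for some $|\theta|\le\beta-\pi/2$. Indeed, $W(B)$ is convex and misses the negative real axis, so its angles lie in a subinterval of $[-\beta,\beta]$ of length $\pi$.

**(F2)** Suppose $\operatorname{Re}(e^{-j\theta}N)>0$ with $|\theta|<\pi/2$. Then $N$ is congruent to $\operatorname{diag}(e^{j\phi_1},\dots,e^{j\phi_n})$, with *phases* satisfying $|\phi_k-\theta|<\pi/2$. The angles of $W(N)$ fill $[\min\phi_k,\max\phi_k]$, and $\sum\phi_k$ equals the sum of the angles of the eigenvalues of $N$ [7].

**(F3)** Let $2s+b\le3$. If $\det(I+MB)\ne0$ for all $B\in\mathbf B_\chi$ with $\|B\|\le1$, then $M^*EM<E$ for some positive definite $E\in\mathbf D_\chi$. This is the equality $\mu=\overline\mu$ of [1], [2].

The usual homotopy argument shows that $\psi_\chi$ itself guarantees stability.

**Lemma 1.** *Let $G\in\mathcal{RH}_\infty^{n\times n}$ and $\Delta\in\mathbf\Delta_\chi$. If $\phi(\Delta(j\omega))+\psi_\chi(G(j\omega))<\pi$ for all $\omega\in[0,\infty]$, then the interconnection $(G,\Delta)$ is well-posed and stable.*

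*Proof.* For $\tau\in[0,1]$ we have $\phi(\tau\Delta(j\omega))\le\phi(\Delta(j\omega))$. Hence $\det(I+\tau G\Delta)$ has no zero on the extended imaginary axis. Its winding number is zero at $\tau=0$, and so also at $\tau=1$. ∎

## IV. The Structured Phase Index and Its Multipliers

### A. Critical vectors

Let $y=Ax$, and partition $x$ and $y$ according to $\chi$.

**Definition 3.** For $|\theta|<\pi/2$, a vector $x\ne0$ is *$\theta$-critical* for $A$ if

$$\operatorname{Re}(e^{j\theta}y_ix_i^*)\le0\ \text{ on each repeated block},\qquad \operatorname{Re}(e^{j\theta}x_i^*y_i)\le0\ \text{ on each full block}.$$

If $E\in\mathbf D_\chi$ is positive definite, summing over the blocks shows that a $\theta$-critical vector satisfies

$$\operatorname{Re}(e^{j\theta}x^*EAx)\le0. \tag{3}$$

**Lemma 2.** *For $\alpha\in(0,\pi/2]$, the following are equivalent:*

*(i) $A\in\mathcal S_\chi(\alpha)$;*

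*(ii) $\psi_\chi(A-\delta I)<\alpha$ for some $\delta>0$;*

*(iii) $A$ has no $\theta$-critical vector with $|\theta|\le\pi/2-\alpha$.*

*Proof.* Clearly (i) implies (ii).

Suppose that (iii) fails at $(x,\theta)$. For any $\delta>0$, put $y'=(A-\delta I)x$. We construct $B\in\mathbf B_\chi$ with $By'=-x$ and $\operatorname{Re}(e^{-j\theta}B)\ge0$. Where $x_i=0$, take the zero block. On any other full block, $\operatorname{Re}(e^{j\theta}x_i^*y_i')<0$, and we take $-x_ix_i^*/(x_i^*y_i')$. On any other repeated block, semidefiniteness forces $y_i=cx_i$ with $\operatorname{Re}(e^{j\theta}c)\le0$, and we take $-(c-\delta)^{-1}I$. Then $\phi(B)\le\pi-\alpha$ and $I+(A-\delta I)B$ is singular. Thus (ii) fails.

Finally, assume (iii). By compactness of the unit sphere, there is $\alpha'\in(0,\alpha)$ such that (iii) holds with $\alpha'$ for all $A'$ near $A$. Suppose that $B\in\mathbf B_\chi$ has $\phi(B)\le\pi-\alpha'$ and $\det(I+A'B)=0$. By (F1), $\operatorname{Re}(e^{-j\theta}B)\ge0$ for some $|\theta|\le\pi/2-\alpha'$. Choose $x\ne0$ with $x=-BA'x$. Substituting this relation block by block in Definition 3 shows that $x$ is $\theta$-critical for $A'$, a contradiction. Hence $\psi_\chi(A')\le\alpha'$, which proves (i). ∎

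### B. Multipliers

**Lemma 3.** *If $\overline\psi_\chi(A)<\pi$, then some $E\in\mathbf D_\chi$ satisfies*

$$\operatorname{Re}E>0,\qquad\operatorname{Re}(EA)\ge0. \tag{4}$$

*In particular, for diagonal $\chi$ we have $\overline\psi_\chi(A)=\pi$ if there are vectors $x,\tilde x$ such that*

$$\overline{x_k}(Ax)_k+\overline{\tilde x_k}(A\tilde x)_k\quad\text{is real and negative for every }k. \tag{5}$$

*Proof.* Take $D$ satisfying (1). We may assume $\alpha\in(\pi/2,\pi)$. Apply (F1) to $AD$ with $\beta=\max(\pi/2,\phi(AD))$, and put $D'=e^{-j\theta}D$. Then $\operatorname{Re}(AD')\ge0$ and $\phi(D')\le\alpha-\pi/2<\pi/2$.

It follows that $\kappa\operatorname{Re}D'\ge\pm\operatorname{Im}D'$ for some $\kappa>0$. A null vector of $\operatorname{Re}D'$ would therefore be a null vector of $D'$, so $\operatorname{Re}D'>0$. Congruence by $E=(D')^{-*}$ gives (4).

Under (5), the inequality $\operatorname{Re}E>0$ implies $\operatorname{Re}(x^*EAx+\tilde x^*EA\tilde x)<0$, so (4) is infeasible. ∎

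The next lemma allows a separate multiplier for each edge of the sector. It holds for every structure. Put $r=b+n_1+\dots+n_s$.

**Lemma 4.** *Let $\alpha\in(0,\pi/2]$ and $\theta_0=\pi/2-\alpha$. Suppose that Hermitian matrices $E_+,E_-\in\mathbf D_\chi$ satisfy*

$$E_\pm>0,\qquad\operatorname{Re}(e^{\pm j\theta_0}E_\pm A)>0. \tag{6}$$

*Then $A\in\mathcal S_\chi(\alpha)$ and $\overline\psi_\chi(A)\le\min\{\pi/2,(2r-1)\alpha\}$.*

*Proof.* Simultaneous diagonalization by congruence in each block gives $E_\pm=R^*\Lambda^{\pm2}R$. Here $R,\Lambda\in\mathbf D_\chi$, the matrix $R$ is invertible, and $\Lambda$ is positive diagonal with at most $r$ distinct entries. Put $N(z)=\Lambda^zRAR^{-1}\Lambda^{-z}$. For real $\tau$, the matrix $N(\tau)$ is congruent to $E_\tau A$, where $E_\tau=R^*\Lambda^{2\tau}R$.

Fix $v\ne0$, and consider the harmonic function

$$f(z)=\operatorname{Re}\big(e^{j\theta_0z}v^*N(z)v\big)$$

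on the strip $|\operatorname{Re}z|\le1$. Imaginary powers of $\Lambda$ are unitary. Hence $f>0$ on both boundary lines by (6), and $f(z)=O(e^{\theta_0|\operatorname{Im}z|})$. Since $\theta_0<\pi/2$, the Phragmén–Lindelöf and minimum principles give $f>0$ throughout the strip. Thus

$$\operatorname{Re}(e^{j\tau\theta_0}E_\tau A)>0\quad\text{for }-1\le\tau\le1.$$

By (3) and Lemma 2, $A\in\mathcal S_\chi(\alpha)$. Taking $D=E_0^{-1}$ in (1) gives $\overline\psi_\chi(A)\le\pi/2$.

For the remaining bound, compress $N(1)$ and $N(-1)$ to the smallest $\Lambda$-invariant subspace containing $v$. This subspace has dimension $d\le r$, and the two compressions are similar. Their numerical ranges have angles in $(-\pi+\alpha,\alpha)$ and $(-\alpha,\pi-\alpha)$ respectively. Their common eigenvalues therefore have angles in $(-\alpha,\alpha)$.

By (F2), the phases of the compression of $N(-1)$ sum to less than $d\alpha$. Each exceeds $-\alpha$, so each is less than $(2d-1)\alpha$. Hence $|\angle v^*N(-1)v|<(2r-1)\alpha$ for all $v\ne0$. Now take $D=E_-^{-1}$ in (1). ∎

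### C. Four scalar loops

Index the coordinates of $\mathbb C^4$ by $k=0,1,2,3$. Let $f_0,\dots,f_3$ be the Fourier basis, with $(f_m)_k=j^{km}$. For $t>0$, define $A_t$ by

$$A_tf_0=f_0-5t^2f_2,\qquad A_tf_m=t^{2m}f_m\quad(m=1,2,3). \tag{7}$$

This is a positive definite circulant matrix with a rank-one correction.

The idea is as follows. For a critical vector, the four numbers $\overline{x_k}y_k$ lie in a half-plane, and their sum is small relative to their natural size. They must then lie close to the edge of that half-plane. This imposes approximate equations on $x$, under which the correction in (7) is harmless. A multiplier sees only the linear consequences of those equations.

**Lemma 5.** *Let $\chi$ be diagonal with $n=4$, let $\epsilon\in(0,\pi/2]$, and let $t\ge12/\sin\epsilon$. Then $A_t\in\mathcal S_\chi(\epsilon)$ and $\overline\psi_\chi(A_t)=\pi$.*

*Proof.* Every pair $(x,y)$ with $y=A_tx$ can be written as

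$$x=\sum_mt^{-m}a_m'f_m,\qquad y=\sum_mt^ma_mf_m,$$

where $a\in\mathbb C^4$ and $a'=(a_0,a_1,a_2+5a_0,a_3)$. Then $\overline{x_k}y_k=\sum_{\ell=0}^3P_\ell j^{k\ell}$, where

$$P_\ell=\sum_mt^{m'-m}\,\overline{a_m'}\,a_{m'},\qquad m'=(m+\ell)\bmod4. \tag{8}$$

Suppose that $x$ is $\theta$-critical with $|\theta|\le\pi/2-\epsilon$. Put $\zeta=e^{j\theta}$ and normalize $\|a\|=1$, so that $\|a'\|\le6$. From (8) and the Cauchy–Schwarz inequality,

$$P_0=1+5\overline{a_0}a_2,\qquad|P_0|\le7/2,\qquad|P_1|\le6t,$$
$$|P_2-t^2(\overline{a_0}a_2+\overline{a_1}a_3)|\le6t^{-2},\qquad|P_3-t^3\overline{a_0}a_3|\le6t^{-1}.$$

The numbers $q_k=\operatorname{Re}(\zeta\overline{x_k}y_k)$ are nonpositive, and

$$\tfrac14\sum_kq_k=\operatorname{Re}(\zeta P_0),\qquad\tfrac14\sum_k(-1)^kq_k=\operatorname{Re}(\zeta P_2),\qquad\tfrac14\sum_kj^kq_k=\tfrac12\big(\zeta P_3+\overline{\zeta P_1}\big).$$

Since the $q_k$ have one sign, the last two expressions have modulus at most $|P_0|\le7/2$. Using $t\ge12$, we obtain

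$$|a_0a_3|\le\frac{7+6t+6/t}{t^3}\le\frac7{t^2},\qquad\big|\operatorname{Re}\big(\zeta(\overline{a_0}a_2+\overline{a_1}a_3)\big)\big|\le\frac4{t^2}. \tag{9}$$

Now $|a_0a_2|\,|a_1a_3|=|a_0a_3|\,|a_1a_2|\le7/(2t^2)$. One of $|a_0a_2|$ and $|a_1a_3|$ is therefore at most $2/t$. In either case, (9) gives

$$|\operatorname{Re}(\zeta\overline{a_0}a_2)|\le\frac2t+\frac4{t^2}\le\frac7{3t}.$$

Consequently

$$0\ge\operatorname{Re}(\zeta P_0)\ge\cos\theta-\frac{35}{3t}>\sin\epsilon-\frac{12}t\ge0,$$

a contradiction. Lemma 2 gives $A_t\in\mathcal S_\chi(\epsilon)$.

For the multiplier bound, take $x=f_0+4t^{-2}f_2$ and $\tilde x=t^{-1}f_1+t^{-3}f_3$. Then $A_tx=f_0-t^2f_2$ and $A_t\tilde x=tf_1+t^3f_3$. Hence

$$\overline{x_k}(A_tx)_k=-3+(-1)^k(4t^{-2}-t^2),\qquad\overline{\tilde x_k}(A_t\tilde x)_k=2+(-1)^k(t^2+t^{-2}).$$

Their sum is $-1+5(-1)^kt^{-2}<0$, so Lemma 3 applies. ∎

### D. Repeated blocks

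With repeated blocks, a single real matrix works for every $\epsilon$. Let

$$A_\star=\begin{bmatrix}1&0&1&-1\\0&4&1&4\\1&4&11/5&3\\-1&1&0&11/5\end{bmatrix},\qquad H=\begin{bmatrix}1&0&1&1\\0&4&2&-2\\1&2&11/5&0\\1&-2&0&11/5\end{bmatrix}.$$

**Lemma 6.** *Let $\mathbf B_\chi$ be either $\{\operatorname{blkdiag}(z_1I_2,z_2,z_3)\}$ or $\{\operatorname{blkdiag}(z_1I_2,z_2I_2)\}$. Then $A_\star\in\mathcal S_\chi(\epsilon)$ for every $\epsilon\in(0,\pi/2]$, and $\overline\psi_\chi(A_\star)=\pi$.*

*Proof.* For a matrix $M$ partitioned into $2\times2$ blocks, put $S_M(z)=M_{22}-M_{21}(M_{11}+zI)^{-1}M_{12}$. With $d=(z+1)(z+4)$ and $g=\frac{11}5-\frac1{z+1}-\frac4{z+4}$, direct calculation gives

$$S_{A_\star}(z)=\begin{bmatrix}g&3z^2/d\\3/d&g\end{bmatrix},\qquad S_H(z)=\begin{bmatrix}g&3z/d\\3z/d&g\end{bmatrix}.$$

These have equal diagonal entries and equal products of off-diagonal entries. Therefore $\det(A_\star+Z)=\det(H+Z)$ for all $Z\in\mathbf B_\chi$. Taking $Z=B^{-1}-\delta I$ and using continuity in $B$, we obtain

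$$\psi_\chi(A_\star-\delta I)=\psi_\chi(H-\delta I).$$

Since $H_{11}>0$ and $S_H(0)=I/5$, we have $H-\delta I>0$ for small $\delta>0$. A positive definite matrix has no critical vectors, by (3). Thus both sides vanish, and Lemma 2 proves the first assertion.

For the second, we use a standard obstruction to common Lyapunov matrices (compare [17]). Suppose $E=\operatorname{blkdiag}(E_1,E_2)$ satisfies (4). Testing on vectors $x$ with $x_1=0$, and then on those with $(A_\star x)_1=0$, gives

$$\operatorname{Re}\big(E_2(A_\star)_{22}\big)\ge0,\qquad\operatorname{Re}\big(E_2S_{A_\star}(0)\big)\ge0.$$

However,

$$(A_\star)_{22}+16S_{A_\star}(0)=\begin{bmatrix}27/5&3\\12&27/5\end{bmatrix}$$

has the eigenvalue $-3/5$, with eigenvector $v=(1,-2)^{\mathrm T}$. Hence $\operatorname{Re}(v^*E_2v)\le0$, contrary to $\operatorname{Re}E>0$. ∎

## V. Main Results

The first two theorems solve Problem 1 for every structure.

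**Theorem 1.** *Let $2s+b\le3$ and $\alpha\in(0,\pi/2]$. Then $A\in\mathcal S_\chi(\alpha)$ if and only if the LMIs (6) are feasible. In that case*

$$\overline\psi_\chi(A)\le\min\{\pi/2,(2r-1)\alpha\},\qquad r=b+n_1+\dots+n_s.$$

*In particular, $\overline\psi_\chi(A)\le5\alpha$ for at most three full blocks of arbitrary sizes.*

*Proof.* By Lemma 4, it suffices to derive (6) from $A\in\mathcal S_\chi(\alpha)$. Fix $\theta=\pm\theta_0$ and put $N=e^{j\theta}A$. By Lemma 2 there is no $\theta$-critical vector. In particular, $I+N$ is invertible.

Let $M=(I-N)(I+N)^{-1}$, and suppose $\det(I+MB)=0$ for a contraction $B\in\mathbf B_\chi$. Then $(I+N)x=-B(I-N)x$ for some $x\ne0$. Put $\eta=Nx$. On full blocks we have $\|x_i+\eta_i\|\le\|x_i-\eta_i\|$. On repeated blocks we have

$$(x_i+\eta_i)(x_i+\eta_i)^*\le(x_i-\eta_i)(x_i-\eta_i)^*.$$

These inequalities say that $x$ is $\theta$-critical, a contradiction.

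Now (F3) gives a positive definite $E\in\mathbf D_\chi$ with $M^*EM<E$. This is equivalent to $\operatorname{Re}(EN)>0$. ∎

**Theorem 2.** *Let $2s+b\ge4$. For every $\epsilon\in(0,\pi/2]$ there is $A\in\mathcal S_\chi(\epsilon)$ with $\overline\psi_\chi(A)=\pi$.*

*Proof.* At least one of the following holds: $b\ge4$; or $s\ge1$ and $b\ge2$; or $s\ge2$. Accordingly, select four coordinates: one from each of four full blocks; or two from a repeated block and one from each of two full blocks; or two from each of two repeated blocks.

Let $A_0$ be the matrix of Lemma 5 or Lemma 6 for the structure induced on these coordinates. Put $A=A_0\oplus I$, with the identity acting on the remaining coordinates.

Suppose that $(x,x')$ is $\theta$-critical for $A$, with $|\theta|\le\pi/2-\epsilon$. On a full block, the extra coordinates contribute $\cos\theta\,\|x_i'\|^2\ge0$. On a repeated block, the matrix inequality can be compressed to the selected coordinates. Thus $x$ is either zero or $\theta$-critical for $A_0$, and so $x=0$. Then (3) gives $\cos\theta\,\|x'\|^2\le0$, a contradiction. Hence $A\in\mathcal S_\chi(\epsilon)$.

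Any $E$ satisfying (4) for $A$ would compress to one for $A_0$. The proofs of Lemmas 5 and 6 show that none exists. By Lemma 3, $\overline\psi_\chi(A)=\pi$. ∎

**Remark 1.** The exactness in Theorem 1 does not extend to indices above $\pi/2$. Consider three scalar loops and the cyclic matrix $A=I+\kappa C$ of the secant criterion [18], where $C$ is the cyclic shift. For $\kappa>2$, the two nonreal Fourier vectors give the value $2-\kappa$ in (5). Hence $\overline\psi_\chi(A)=\pi$.

On the other hand, a singularity with $\phi(B)\le\beta\in(\pi/3,\pi/2)$ requires $\prod_i(1+z_i^{-1})=-\kappa^3$. A factor whose angle has absolute value $\gamma_i$ has modulus at least $\sin\beta/\sin(\beta-\gamma_i)$, and $\sum\gamma_i\ge\pi$. Concavity of $\log\sin$ then gives $\kappa\ge2/(1-\sqrt3\cot\beta)$. Thus $\limsup_{\kappa\downarrow2}\psi_\chi(A)\le\pi/2$.

We now turn to Problem 2. The mechanism of Lemma 5 can impose many approximate equations at once, enough to encode satisfiability.

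**Theorem 3.** *Given a 3-CNF formula $\Phi$ and a rational $\epsilon\in(0,\pi/2)$, one can construct in polynomial time a real matrix $A$ with rational entries such that, for the diagonal structure $\chi$:*

*(i) if $\Phi$ is satisfiable, then $A$ has a negative principal minor and $\psi_\chi(A)=\pi$;*

*(ii) if $\Phi$ is unsatisfiable, then $A\in\mathcal S_\chi(\epsilon)$.*

*The size of $A$ does not depend on $\epsilon$.*

*Proof.* **Step 1: local assignments.** We use the linearization of Sherali and Adams [19]. Let $\mathcal J$ be the family of sets of at most four variables of $\Phi$, and let $k=|\mathcal J|$. Identify an assignment on $J\in\mathcal J$ with its set $\sigma\subseteq J$ of true variables. For $u\in\mathbb C^{\mathcal J}$, define

$$\ell_{J,\sigma}(u)=\sum_{\sigma\subseteq L\subseteq J}(-1)^{|L\setminus\sigma|}u_L.$$

The coefficient vector of this form has norm at most $4$. By inclusion–exclusion,

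$$\ell_{J',\sigma'}=\sum_{\sigma\subseteq J:\ \sigma\cap J'=\sigma'}\ell_{J,\sigma}\quad(J'\subseteq J),\qquad\ell_{\emptyset,\emptyset}(u)=u_\emptyset. \tag{10}$$

For $\sigma,\rho\subseteq J$, call $(J,\sigma,\rho)$ *forbidden* if $\sigma\ne\rho$, or if $\sigma=\rho$ falsifies a clause whose variables all lie in $J$.

Form integer $n\times k$ matrices $U$ and $V$ with two rows for each forbidden triple. The two rows of $U$ are both $\ell_{J,\sigma}$. The corresponding rows of $V$ are $\ell_{J,\rho}$ and $-\ell_{J,\rho}$. Then $n\le512k$ and

$$U^{\mathrm T}V=0. \tag{11}$$

**Step 2: the matrix.** Put $c=2k$ and $t=\lceil10^4c/\epsilon\rceil$. In $\mathbb R^k\oplus\mathbb R^k$, let $e$ and $f$ be the unit vectors indexed by $\emptyset$ in the first and second summands. Put

$$K=I+c(ef^{\mathrm T}+fe^{\mathrm T}),\qquad Z=[\,U\ \ V\,].$$

The matrix $K$ is invertible because $c>1$. For $S\subseteq\{1,\dots,n\}$, let $\Pi_S$ be the coordinate projection, and define

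$$Z_S=[\,(I-\Pi_S)U\ \ \ \Pi_SV\,],\qquad X_S=I+t^2Z_SK^{-1}Z^{\mathrm T}.$$

Write $X=X_\emptyset$ and $Y=X_{\{1,\dots,n\}}$. Step 3 shows that $X$ is invertible. We set

$$A=YX^{-1}.$$

Exact linear algebra computes $A$ in polynomial time.

**Step 3: principal minors.** Since $X_S=(I-\Pi_S)X+\Pi_SY$, the principal minor of $A$ on $S$ is $\det X_S/\det X$ whenever $X$ is invertible. By (11),

$$N_S:=I+t^2Z^{\mathrm T}Z_S=I+t^2\begin{bmatrix}U^{\mathrm T}(I-\Pi_S)U&U^{\mathrm T}\Pi_SV\\-V^{\mathrm T}\Pi_SU&V^{\mathrm T}\Pi_SV\end{bmatrix}.$$

The symmetric part of $N_S$ is positive definite, so $\det N_S>0$. Also $N_S^{\mathrm T}=\Sigma N_S\Sigma$, where $\Sigma=\operatorname{blkdiag}(I,-I)$. Put

$$\gamma_1=e^{\mathrm T}N_S^{-1}e,\qquad\gamma_2=f^{\mathrm T}N_S^{-1}f,\qquad\gamma=e^{\mathrm T}N_S^{-1}f=-f^{\mathrm T}N_S^{-1}e.$$

Two applications of Sylvester's determinant identity give

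$$\det K\,\det X_S=\det\big(N_S+c(ef^{\mathrm T}+fe^{\mathrm T})\big)=\det N_S\,\big(1-c^2\gamma^2-c^2\gamma_1\gamma_2\big). \tag{12}$$

For $S=\emptyset$ we have $N_S=\operatorname{blkdiag}(I+t^2U^{\mathrm T}U,\,I)$, so $\gamma=0$ and $\gamma_2=1$. By (10) with $|J|=1$, the form $u\mapsto u_\emptyset$ is the sum of two rows of $U$. Since

$$U(I+t^2U^{\mathrm T}U)^{-1}U^{\mathrm T}\le t^{-2}I,$$

we obtain $\gamma_1\le2/t^2$. Thus (12) is positive for $S=\emptyset$, and $X$ is invertible.

**Step 4: the satisfiable case.** Let $\xi$ be the set of true variables in a satisfying assignment. Define $w\in\{0,1\}^{\mathcal J}$ by $w_L=1$ if and only if $L\subseteq\xi$. Then $\ell_{J,\sigma}(w)$ equals $1$ if $\sigma=\xi\cap J$, and $0$ otherwise. Hence $(Uw)_i(Vw)_i=0$ for all $i$.

Let $S$ be the support of $Uw$. Then $Z_S$ annihilates $(w,0)$ and $(0,w)$. Both vectors are therefore fixed by $N_S$, and also by $N_S^{\mathrm T}=\Sigma N_S\Sigma$. Each spans a reducing subspace of $N_S^{-1}$, whose symmetric part is positive definite. It follows that

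$$\gamma_1,\gamma_2\ge\frac{w_\emptyset^2}{\|w\|^2}\ge\frac1k.$$

As $c=2k$, the expression (12) is negative. The principal minor of $A$ on $S$ is thus negative.

The polynomial $\tau\mapsto\det(I+\tau A\Pi_S)$ equals $1$ at zero and is negative for large $\tau$, so it has a positive root. Since $\phi(\tau\Pi_S)=0$, we have $\psi_\chi(A)=\pi$.

**Step 5: the unsatisfiable case.** Suppose that $x$ is $\theta$-critical with $|\theta|\le\pi/2-\epsilon$, and put $\zeta=e^{j\theta}$. Let $z=X^{-1}x$ and $(u,v)=tK^{-1}Z^{\mathrm T}z$. Then

$$x=z+tUu,\qquad y=Ax=z+tVv.$$

Put $Q=\|z\|^2+\|u\|^2+\|v\|^2>0$. From (11) and $tZ^{\mathrm T}z=K(u,v)$, we obtain

$$x^*y=Q+2c\,\overline{u_\emptyset}v_\emptyset. \tag{13}$$

The numbers $\operatorname{Re}(\zeta\overline{x_i}y_i)$ are nonpositive, so each has modulus at most $|x^*y|\le(c+1)Q$. The rows of $U$ and $V$ have norm at most $4$, so

$$\big|\overline{x_i}y_i-t^2\overline{(Uu)_i}(Vv)_i\big|\le\|z\|^2+4t\|z\|(\|u\|+\|v\|)\le(1+4t)Q.$$

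Since $t\ge c+2$, these bounds give

$$\big|\operatorname{Re}\big(\zeta\,\overline{(Uu)_i}(Vv)_i\big)\big|\le5Q/t\quad\text{for all }i.$$

Lemma 7 in the Appendix, applied to $u$ and $\zeta v$, now gives $|\operatorname{Re}(\zeta\overline{u_\emptyset}v_\emptyset)|\le2720\,Q/t$. By (13) and $\sin\epsilon\ge2\epsilon/\pi$,

$$0\ge\operatorname{Re}(\zeta x^*y)\ge Q\Big(\cos\theta-\frac{5440c}t\Big)\ge Q(\sin\epsilon-0.544\,\epsilon)>0.$$

This contradiction and Lemma 2 prove (ii). ∎

**Corollary 1.** *Fix $\epsilon\in(0,\pi/2)$. Consider rational square matrices of arbitrary size, with the diagonal structure. Unless $\mathrm P=\mathrm{NP}$:*

*(i) no polynomial-time upper bound on $\psi_\chi$ is less than $\pi$ for all matrices with $\psi_\chi<\epsilon$;*

*(ii) no polynomial-time algorithm estimates $\psi_\chi$ with error at most $\pi/2-\epsilon$.*

*Unless $\mathrm{NP}=\mathrm{coNP}$, there is no sound system of polynomial-length certificates for $\psi_\chi<\pi$, checkable in polynomial time, that covers all matrices with $\psi_\chi<\epsilon$.*

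*Proof.* Either algorithm would decide satisfiability by Theorem 3, applied with a rational number below $\epsilon$. The certificates would be certificates of unsatisfiability. ∎

The constant estimate $\pi/2$ has error at most $\pi/2$. Part (ii) says that no polynomial-time algorithm improves on this worst-case error by a fixed amount, unless $\mathrm P=\mathrm{NP}$.

## VI. Example

The matrix $A_t$ is complex. We show that it is a value of the frequency response of a real plant whose margin is large at every frequency.

**Proposition 1.** *Let $\chi$ be diagonal with $n=4$, and let $\epsilon\in(0,\pi/2]$. There is $G\in\mathcal{RH}_\infty^{4\times4}$ with the following properties:*

*(i) $(G,\Delta)$ is well-posed and stable for every $\Delta\in\mathbf\Delta_\chi$ with $\phi(\Delta(j\omega))\le\pi-\epsilon$ at all frequencies;*

*(ii) no $\Delta$ satisfies the criterion (2).*

*Proof.* Take $t=12/\sin\epsilon$, and write $A_t=A_R+jA_I$ with real matrices $A_R$ and $A_I$. By Lemma 2(iii), the open set $\mathcal S_\chi(\epsilon)$ contains the segment from $I$ to $A_t$ and is closed under entrywise conjugation. It therefore contains the compact path

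$$I+|\tau|(A_R-I)+j\tau A_I,\qquad-1\le\tau\le1.$$

Choose an even real polynomial $q$ with $q(j)=1$ and with $q(j\tau)$ uniformly close to $|\tau|$ on $[-1,1]$. If the approximation is close enough, then

$$P(z)=I+q(z)(A_R-I)+zA_I$$

maps a neighbourhood of the segment $[-j,j]$ into $\mathcal S_\chi(\epsilon)$. Also $P(j)=A_t$. Next, put

$$h_M(z)=\Big(\sum_{k=0}^M\frac1{2k+1}\Big)^{-1}\sum_{k=0}^M\frac{(-1)^kz^{2k+1}}{2k+1}.$$

Then $h_M(j)=j$ and $|h_M|\le1$ on the unit circle. The partial sums of $\sum_k\sin((2k+1)\tau)/(2k+1)$ are uniformly bounded, so $\operatorname{Re}h_M\to0$ uniformly on the circle. For large $M$, the stable real-rational plant

$$G(s)=P\Big(h_M\Big(\frac{s-1}{s+1}\Big)\Big)$$

thus has $G(j\omega)\in\mathcal S_\chi(\epsilon)$ for all $\omega\in[0,\infty]$. Lemma 1 gives (i). Since $G(j)=A_t$, the right side of (2) vanishes at $\omega=1$, which gives (ii). ∎

Two further properties show that the failure is not accidental.

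**Remark 2 (The failure persists under perturbation).** The equality $\overline\psi_\chi=\pi$ holds on a neighbourhood of $A_t$. Otherwise, normalizing the multipliers in (4) and taking a limit would give a diagonal $E\ne0$ with $\operatorname{Re}E\ge0$ and $\operatorname{Re}(EA_t)\ge0$. Then (5) forces $E=j\operatorname{diag}(d_k)$ with $d_k$ real.

The diagonal of $A_t$ is real, so $\operatorname{Re}(EA_t)$ has zero diagonal and must vanish. Thus $\operatorname{diag}(d_k)A_t$ is Hermitian. By (7),

$$(A_t)_{kl}=C_{kl}-\tfrac54t^2(-1)^k,$$

where $C$ is Hermitian and $C_{k,k+1}$ is not real. Comparing the entries $(k,k+1)$ and $(k+1,k)$ gives first $d_k=d_{k+1}$, and then $d_k=0$. This is a contradiction.

**Remark 3 (Other loop-by-loop multipliers also fail).** Suppose that a Hermitian $2\times2$ multiplier $\Pi_k$ is assigned to each loop, and that its quadratic form is nonnegative at $(1,-\beta)$ for every gain $\beta>0$.

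For the two vectors in Lemma 5, add the Gram matrices of the pairs $(y_k,x_k)$. By (5), the sum is real and positive semidefinite, with a negative off-diagonal entry. It is therefore a nonnegative combination of the Gram matrices of some $(1,-\beta)$ and of $(0,1)$. The form $\Pi_k$ is nonnegative at both.

Hence the sum of the four forms cannot be negative definite on the graph of $A_t$. No separator of this type can certify $A_t$, even against positive constant gains alone.

## VII. Conclusion

For indices below $\pi/2$ that persist under small changes of the plant, multipliers control the structured phase index when $2s+b\le3$. For every other structure they can miss essentially the entire margin. With many scalar loops, no polynomial-time upper bound avoids this failure unless $\mathrm P=\mathrm{NP}$.

These results concern the worst case. The condition number of $A_t$ is of order $\epsilon^{-6}$, and the perturbations have no gain bound. They do not rule out accuracy guarantees for scalar loops that also use the conditioning of the plant or bounds on the gain of the perturbation. They show that guarantees of that kind need such additional information, and finding sharp ones remains open.

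## Appendix: Approximate Solutions of the Forbidden-Triple Equations

We use the notation of Step 1 in the proof of Theorem 3.

**Lemma 7.** *Let $\Phi$ be unsatisfiable. Suppose that $u,v\in\mathbb C^{\mathcal J}$ satisfy*

$$\big|\operatorname{Re}\big(\overline{\ell_{J,\sigma}(u)}\,\ell_{J,\rho}(v)\big)\big|\le\delta$$

*for every forbidden triple $(J,\sigma,\rho)$. Then $|\operatorname{Re}(\overline{u_\emptyset}v_\emptyset)|\le544\,\delta$.*

*Proof.* Define the *mass* of an assignment $\sigma$ on $J$ to be

$$\nu_J(\sigma)=\operatorname{Re}\big(\overline{\ell_{J,\sigma}(u)}\,v_\emptyset\big).$$

By (10), these signed masses are consistent under restriction. Their total on each $J$ is $M=\operatorname{Re}(\overline{u_\emptyset}v_\emptyset)$.

For fixed $J$, the real matrix

$$T_{\sigma\rho}=\operatorname{Re}\big(\overline{\ell_{J,\sigma}(u)}\,\ell_{J,\rho}(v)\big)$$

has rank at most two. Its off-diagonal entries have modulus at most $\delta$, and its row sums are $\nu_J(\sigma)$. Hence $|\nu_J(\sigma)-T_{\sigma\sigma}|\le15\delta$.

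Put $\eta=17\delta$. Call $\sigma$ *heavy* if $|\nu_J(\sigma)|>\eta$, and *light* otherwise. A heavy assignment has $|T_{\sigma\sigma}|>2\delta$, so it falsifies no clause contained in $J$. Moreover, each $J$ has at most two heavy assignments. Three would give a strictly diagonally dominant, and hence nonsingular, $3\times3$ submatrix of $T$.

Suppose that $|M|>32\eta=544\delta$. Changing the sign of $v$ if necessary, we may assume $M>32\eta$. We construct a satisfying assignment, in two cases.

*Case 1: both values of some variable $p$ have mass of modulus greater than $8\eta$.* On any $J\ni p$, at most eight assignments give $p$ each value. Each value therefore occurs in a heavy assignment. So there is exactly one heavy assignment $\sigma^J$ on $J$ with $p$ true.

For $i\in J\setminus\{p\}$, we claim that $\sigma^J$ and $\sigma^{\{p,i\}}$ agree at $i$. Otherwise, the at most four extensions of $\sigma^{\{p,i\}}$ to $J$ are all light. The other assignment on $\{p,i\}$ with $p$ true is also light. The mass of "$p$ is true" then has modulus at most $5\eta$, a contradiction.

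Thus the $\sigma^J$ are restrictions of a single global assignment. It satisfies each clause, as we see by taking $J$ to consist of $p$ and the variables of that clause.

*Case 2: each variable $i$ has a value $\xi_i$ whose opposite has mass of modulus at most $8\eta$.* Let $J$ be the set of variables of a clause, so that there are at most eight assignments on $J$. The heavy ones have total mass at least $M-8\eta>0$. Let $\sigma$ be a heavy one of largest mass. Its mass is at least $(M-8\eta)/2$.

Suppose that $\sigma$ differs from $\xi$ at $i$. The heavy assignments agreeing with $\sigma$ at $i$ are either $\sigma$ alone or all the heavy assignments. At most four light assignments agree with $\sigma$ at $i$. The value opposite to $\xi_i$ therefore has mass at least

$$\tfrac12(M-8\eta)-4\eta>8\eta,$$

a contradiction. Hence $\sigma$ is the restriction of $\xi$ to $J$, and $\xi$ satisfies the clause.

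In both cases $\Phi$ is satisfiable, contrary to the hypothesis. ∎

## References

[1] J. Doyle, "Analysis of feedback systems with structured uncertainties," *IEE Proc. D*, vol. 129, pp. 242–250, 1982.

[2] A. Packard and J. Doyle, "The complex structured singular value," *Automatica*, vol. 29, pp. 71–109, 1993.

[3] S. Treil, "The gap between complex structured singular value μ and its upper bound is infinite," preprint, 2000.

[4] S. M. Rump, "Perron–Frobenius theory for complex matrices," *Linear Algebra Appl.*, vol. 363, pp. 251–273, 2003.

[5] O. Toker and H. Özbay, "On the complexity of purely complex μ computation and related problems in multidimensional systems," *IEEE Trans. Autom. Control*, vol. 43, pp. 409–414, 1998.

[6] A. L. Tits, V. Balakrishnan, and L. Lee, "Robustness under bounded uncertainty with phase information," *IEEE Trans. Autom. Control*, vol. 44, pp. 50–65, 1999.

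[7] D. Wang, W. Chen, S. Z. Khong, and L. Qiu, "On the phases of a complex matrix," *Linear Algebra Appl.*, vol. 593, pp. 152–179, 2020.

[8] W. Chen, D. Wang, S. Z. Khong, and L. Qiu, "A phase theory of multi-input multi-output linear time-invariant systems," *SIAM J. Control Optim.*, vol. 62, 2024.

[9] A. Ringh, X. Mao, W. Chen, L. Qiu, and S. Z. Khong, "Gain and phase type multipliers for feedback robustness," arXiv:2203.11837, 2022.

[10] S. Z. Khong, X. Mao, L. Qiu, and A. Ringh, "On the real angular stability radius for sectorial matrices," arXiv:2608.30843, 2026.

[11] L. Qiu, D. Wang, X. Mao, and W. Chen, "On the phases of a semi-sectorial matrix," arXiv:2205.07607, 2022.

[12] L. Huang et al., "Gain and phase: Decentralized stability conditions for power electronics-dominated power systems," arXiv:2309.08037, 2023.

[13] L. Woolcock and R. Schmid, "Phase robustness analysis for structured perturbations in MIMO LTI systems," arXiv:2412.13390, 2024.

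[14] A. Al Ahmadieh and C. Vinzant, "Determinantal representations and the image of the principal minor map," arXiv:2205.05267, 2022.

[15] M. Fu, "The real structured singular value is hardly approximable," *IEEE Trans. Autom. Control*, vol. 42, pp. 1286–1288, 1997.

[16] G. E. Coxson, "The P-matrix problem is co-NP-complete," *Math. Program.*, vol. 64, pp. 173–178, 1994.

[17] R. N. Shorten and K. S. Narendra, "Necessary and sufficient conditions for the existence of a common quadratic Lyapunov function for a finite number of stable second order linear time-invariant systems," *Int. J. Adapt. Control Signal Process.*, vol. 16, pp. 709–728, 2002.

[18] M. Arcak and E. D. Sontag, "Diagonal stability of a class of cyclic systems and its connection with the secant criterion," *Automatica*, vol. 42, pp. 1531–1537, 2006.

[19] H. D. Sherali and W. P. Adams, "A hierarchy of relaxations between the continuous and convex hull representations for zero-one programming problems," *SIAM J. Discrete Math.*, vol. 3, pp. 411–430, 1990.
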